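# A SHORT PROOF OF THE FINITE-DEPTH ERROR BOUND FOR MFPI-NET VIA A SCALAR RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Absolute value equations (AVEs) encode linear complementarity problems, and MFPI-Net is a recent unrolled network for solving them. Its main guarantee bounds the solution error at depth $K$ by three terms: a discretization error of order $1/K$, a transient that decays with a time horizon $T$, and the inconsistency of the learned modules. The existing proof passes through a differential equation, a Lyapunov function and the error analysis of a splitting scheme. We prove the full theorem without these tools. Listed in the order in which they are computed, the errors of the two network states obey one scalar recurrence, and the bound follows by induction. The hypotheses and network parameters are unchanged, and every depth is covered. The proof also gives explicit constants and shows that the discretization term can be deleted whenever $K\ge T$. This threshold is the best possible uniformly over instances.

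## 1 INTRODUCTION

An absolute value equation is a system $\mathbf A\mathbf x-|\mathbf x|=\mathbf b$, with the absolute value taken entrywise. Such systems are closely tied to linear complementarity problems. They are NP-hard in general, but uniquely solvable when $\|\mathbf A^{-1}\|_2<1$ (Mangasarian & Meyer, 2006). Standard solvers in this regime include the SOR-like iteration (Ke & Ma, 2017) and the modified fixed-point iteration, or MFPI (Yu et al., 2022). Appendix A.1 reviews the analyses closest to ours.

Deep unrolling turns the steps of such a solver into trainable layers (Gregor & LeCun, 2010). Anonymous (2026), which we call the source paper, unrolls MFPI into MFPI-Net. Its theory culminates in a bound on the distance from the network state to the AVE solution, stated as Theorem 4 and in full as Theorem D.5. The proof, which is the only one we know of, compares the network with a continuous trajectory and then compares that trajectory with its equilibrium.

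In this work, we compare the network with the equilibrium directly. For step sizes up to one, each update is a convex combination, so the larger of the two suitably scaled state errors shrinks at every layer. For larger step sizes, a crude growth estimate already fits under the claimed bound. The maximum argument is classical for Gauss–Seidel iterations (Bertsekas & Tsitsiklis, 1989; see Appendix A.2). What we add is that it replaces the whole continuous-time analysis. Our contributions are the following:

- We prove the finite-depth bound in its full form from one scalar recurrence. The only theorem we invoke is Banach's fixed-point theorem, and only for the existence and uniqueness of the equilibrium and the AVE solution.
- We remove the discretization term for $K\ge T$. Logarithmic depth then suffices to come within a given tolerance of the module-inconsistency term.
- We show that $K\ge T$ cannot be relaxed to $K\ge cT$ for any absolute constant $c<1$.

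## 2 MFPI-NET FOR AVE

### 2.1 Absolute value equations and the network layers

Let $\mathbf A\in\mathbb R^{n\times n}$ be nonsingular and $\mathbf b\in\mathbb R^n$, and consider

$$\mathbf A\mathbf x-|\mathbf x|=\mathbf b. \tag{1}$$

MFPI-Net carries two states $\mathbf X,\mathbf Y\in\mathbb R^{n\times d}$. With $\mathbf B=\mathbf b\mathbf 1_{1\times d}$, layer $k$ computes

$$\begin{aligned}
\widehat{\mathbf X}^{(k)}&=\mathbf X^{(k)}-\mathbf A^{-1}\big(\mathbf A\mathbf X^{(k)}-f_{\mathbf Q}(\mathbf Y^{(k)})-\mathbf B\big)\mathbf U_{k,1},\\
\widehat{\mathbf Y}^{(k)}&=\mathbf Y^{(k)}-\big(\mathbf Y^{(k)}-f_{\mathbf Q^{-1}}(\varphi_k(\widehat{\mathbf X}^{(k)})\odot\widehat{\mathbf X}^{(k)})\big)\mathbf U_{k,2},
\end{aligned} \tag{2}$$

and applies PReLU activations to obtain $\mathbf X^{(k+1)}$ and $\mathbf Y^{(k+1)}$. Here $\mathbf U_{k,1},\mathbf U_{k,2}\in\mathbb R^{d\times d}$, and $\odot$ is the entrywise product. The modules $f_{\mathbf Q},f_{\mathbf Q^{-1}}$ are PReLU perceptrons. The function $\varphi_k$ acts entrywise and is a finite sum of terms

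$$t\mapsto\theta_1\big[\sigma(\theta_2t+\theta_3)+\sigma(\theta_2t-\theta_3)-1\big], \tag{3}$$

where $\sigma$ is the logistic function. As in the source theorem, the depth $K$ counts the updates (2), and the error is measured before the final channel readout.

### 2.2 Parameter choice and equilibrium

We use the parameters prescribed in Theorem D.5 of the source paper. Given a step size $h>0$, take $\mathbf U_{k,1}=\mathbf U_{k,2}=h\mathbf I_d$ and $\varphi_k=\varphi$. Give the outer PReLU activations slope one, so that they are identity maps. Put

$$s(\mathbf X)=\varphi(\mathbf X)\odot\mathbf X,\qquad H(\mathbf Y)=\mathbf A^{-1}(f_{\mathbf Q}(\mathbf Y)+\mathbf B),\qquad J(\mathbf X)=f_{\mathbf Q^{-1}}(s(\mathbf X)).$$

Then Eq. (2) reads

$$\begin{aligned}
\mathbf X^{(k+1)}&=(1-h)\mathbf X^{(k)}+hH(\mathbf Y^{(k)}),\\
\mathbf Y^{(k+1)}&=(1-h)\mathbf Y^{(k)}+hJ(\mathbf X^{(k+1)}).
\end{aligned} \tag{4}$$

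An *equilibrium* is a pair $\mathbf Z_{\rm eq}=(\mathbf X_{\rm eq},\mathbf Y_{\rm eq})$ with

$$\mathbf X_{\rm eq}=H(\mathbf Y_{\rm eq}),\qquad \mathbf Y_{\rm eq}=J(\mathbf X_{\rm eq}). \tag{5}$$

These are exactly the rest points of the source paper's system $\dot{\mathbf X}=H(\mathbf Y)-\mathbf X$, $\dot{\mathbf Y}=J(\mathbf X)-\mathbf Y$. We make no further use of that system.

## 3 THEORETICAL ANALYSIS

The three results of this section are proved in Appendices B.1, B.2 and B.3.

### 3.1 The finite-depth error bound

**Theorem 1 (Finite-depth solution error)** *Let $f_{\mathbf Q}$, $f_{\mathbf Q^{-1}}$ and $s$ be globally Lipschitz in the Frobenius norm, with positive Lipschitz bounds $L_Q$, $L_{Q^{-1}}$ and $L_s$. Set*

$$r=\|\mathbf A^{-1}\|_2,\qquad \alpha=rL_Q,\qquad \beta=L_{Q^{-1}}L_s,\qquad \rho=\sqrt{\alpha\beta},$$

*and assume $r<1$ and $\rho<1$. Then there is a unique equilibrium, and Eq. (1) has a unique solution $\mathbf x^*$. Write $\mathbf X^*=\mathbf x^*\mathbf 1_{1\times d}$, and let $\varepsilon_1,\varepsilon_2$ satisfy*

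$$\big\|s(\mathbf X_{\rm eq})-|\mathbf X_{\rm eq}|\big\|_F\le\varepsilon_1,\qquad \big\|f_{\mathbf Q}(f_{\mathbf Q^{-1}}(s(\mathbf X_{\rm eq})))-s(\mathbf X_{\rm eq})\big\|_F\le\varepsilon_2. \tag{6}$$

*For an arbitrary initial state $\mathbf Z_0=(\mathbf X^{(0)},\mathbf Y^{(0)})$, let*

$$E_0=\|\mathbf Z_0-\mathbf Z_{\rm eq}\|_w:=\Big(\|\mathbf X^{(0)}-\mathbf X_{\rm eq}\|_F^2+\frac\alpha\beta\|\mathbf Y^{(0)}-\mathbf Y_{\rm eq}\|_F^2\Big)^{1/2}.$$

*For every $T>0$ and every integer $K\ge1$, the network (4) with $h=T/K$ satisfies*

$$\|\mathbf X^{(K)}-\mathbf X^*\|_F\le\frac{CT}{K}\,\frac{e^{LT}-1}{L}+e^{-(1-\rho)T}E_0+\frac r{1-r}(\varepsilon_1+\varepsilon_2), \tag{7}$$

*with $L=2$ and $C=2E_0$. If $K\ge T$, the bound holds without its first term.*

Theorem D.5 of the source paper asserts Eq. (7), under the same hypotheses and for the same network, with some $L>0$ and $C\ge0$ independent of $K$. Its Theorem 4 asserts Eq. (7) for some choice of network parameters. Theorem 1 contains both.

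The idea is to list the errors of $\mathbf X^{(0)},\mathbf Y^{(0)},\mathbf X^{(1)},\mathbf Y^{(1)},\dots$ as one sequence $u_0,u_1,u_2,\dots$, scaling the $\mathbf Y$-errors by $\sqrt{\alpha/\beta}$. Both lines of Eq. (4) then give the same inequality,

$$u_{j+2}\le|1-h|\,u_j+h\rho\,u_{j+1}. \tag{8}$$

For $h\le1$, the coefficients sum to $1-(1-\rho)h$, which produces the second term of Eq. (7). For $h>1$, they sum to at most $2h-1$, and the resulting growth is covered by the first term.

### 3.2 Depth analysis and sharpness

The second and third terms of Eq. (7) are reached as soon as $K\ge T$, with no need for small steps. At unit step size, Eq. (8) gives a still better rate.

**Corollary 1 (Logarithmic depth)** *Under the hypotheses of Theorem 1, the network with $h=1$ satisfies, for all $K\ge1$,*

$$\|\mathbf X^{(K)}-\mathbf X^*\|_F\le\rho^{2K-1}E_0+\frac r{1-r}(\varepsilon_1+\varepsilon_2).$$

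*For $0<\eta<E_0$, the first term is at most $\eta$ once $K\ge\frac12+\frac{\log(E_0/\eta)}{2\log(1/\rho)}$.*

By comparison, bringing a term of order $1/K$ below $\eta$ takes depth of order $1/\eta$. The next result shows that some extra term is needed in Eq. (7) for every step size above one.

**Theorem 2 (Sharpness of the threshold)** *For every $h>1$, there are an AVE with $n=d=1$ and MFPI-Net modules that satisfy the hypotheses of Theorem 1 with $\varepsilon_1=\varepsilon_2=0$ and have the following property. For every sufficiently large $K$, some initial state gives $|\mathbf X^{(K)}-\mathbf X^*|>E_0$.*

Given $0<c<1$, take $h=1/c$ and $T=hK$. Then $K=cT$, and Eq. (7) fails without its first term.

## 4 COMPARISON WITH THE EXISTING PROOF

Table 1 lists the steps of the two proofs. The first and last rows are essentially shared. The steps in between, which make up most of the original argument, are replaced by Eq. (8) and an induction.

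Table 1: Steps in the two proofs. Labels beginning with D refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Equilibrium and AVE solution | Banach's theorem | Banach's theorem |
| Continuous trajectory | Global existence for Lipschitz ODEs (Theorem D.2) | Not needed |
| Decay toward equilibrium | Lyapunov differential inequality (Theorem D.2) | Induction on Eq. (8) |
| One-step error | Euler remainder and splitting defect, bounded along the trajectory | Not needed |
| Error accumulation | Stability of the split step and a discrete Gronwall sum, Eq. (D.45) | Not needed for $h\le1$; induction on Eq. (8) for $h>1$ |
| Equilibrium versus AVE solution | Theorem D.4 and Eq. (D.43) | The same estimate, Eq. (B.1) |

## 5 DISCUSSION AND FUTURE WORK

The finite-depth guarantee for MFPI-Net follows from a scalar recurrence, and its $1/K$ term matters only when the step size exceeds one. We do not reprove the source paper's statements about the continuous trajectory itself, which are not part of this guarantee, or its separate Theorems 1–3. Like the original result, Theorem 1 concerns shared modules and scalar step sizes. It would be useful to find checkable conditions under which trained matrices $\mathbf U_{k,i}$ and trained activations still admit a recurrence like Eq. (8).

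## A RELATED WORK

### A.1 SOR-like methods for solving AVE

With $d=1$, identity modules and $s=|\cdot|$, Eq. (4) is the SOR-like iteration of Ke & Ma (2017). For that iteration, the two triangle inequalities behind Eq. (8) are standard, and are usually assembled into a nonnegative $2\times2$ comparison matrix. Chen et al. (2024) study a weighted Euclidean norm of this matrix. Liu et al. (2024, Section 3) locate its eigenvalues, obtaining convergence for $0<h<2/(1+\sqrt r)$ and the smallest spectral radius at $h=1$. Their work is the closest to ours in the AVE literature, and Corollary 1 is the analogue of their unit-step rate for learned modules. These papers do not treat learned modules or Eq. (7). Scaling and interleaving the errors lets us avoid the matrix and its spectrum.

Eq. (B.1) below is a standard residual error bound, and we derive it as the source paper does. Zamani & Hladík (2023) develop a general theory of such bounds.

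### A.2 Contraction in maximum norms

A contraction in a block maximum norm remains a contraction, with the same modulus, when its blocks are updated in sequence (Bertsekas & Tsitsiklis, 1989, Section 3.1). Our induction for $h\le1$ is the two-block case of that argument. For implicit networks, Jafarpour et al. (2021, Theorem 2) obtain contraction factors of the form $1-h(1-\rho)$ for averaged maps in weighted maximum norms. Chen et al. (2027) also analyze damped network iterations directly in discrete time. Their sharpness example places the equilibrium at the steepest point of an activation, as ours does in Appendix B.3. None of these results is assumed below.

## B THEORETICAL ANALYSIS

### B.1 Theorem 1

We use Banach's fixed-point theorem: a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point.

**Proof of Theorem 1.** Since $\|\mathbf A^{-1}\mathbf V\|_F\le r\|\mathbf V\|_F$, the map $H$ is $\alpha$-Lipschitz. The map $J$ is $\beta$-Lipschitz, and $|\cdot|$ is $1$-Lipschitz.

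**The two fixed points.** The maps $H\circ J$ and $\mathbf x\mapsto\mathbf A^{-1}(|\mathbf x|+\mathbf b)$ have Lipschitz bounds $\rho^2<1$ and $r<1$. Their fixed points give the unique equilibrium $(\mathbf X_{\rm eq},J(\mathbf X_{\rm eq}))$ and the unique solution $\mathbf x^*$. Subtracting the two fixed-point equations and using Eq. (6),

$$\|\mathbf X_{\rm eq}-\mathbf X^*\|_F\le r\big\|f_{\mathbf Q}(J(\mathbf X_{\rm eq}))-|\mathbf X^*|\big\|_F\le r\big(\varepsilon_2+\varepsilon_1+\|\mathbf X_{\rm eq}-\mathbf X^*\|_F\big).$$

Hence

$$\|\mathbf X_{\rm eq}-\mathbf X^*\|_F\le\frac r{1-r}(\varepsilon_1+\varepsilon_2). \tag{B.1}$$

**The recurrence.** Define

$$u_{2k}=\|\mathbf X^{(k)}-\mathbf X_{\rm eq}\|_F,\qquad u_{2k+1}=\sqrt{\alpha/\beta}\,\|\mathbf Y^{(k)}-\mathbf Y_{\rm eq}\|_F,$$

so that $u_0,u_1\le E_0$. By Eqs. (4) and (5),

$$\begin{aligned}
\mathbf X^{(k+1)}-\mathbf X_{\rm eq}&=(1-h)(\mathbf X^{(k)}-\mathbf X_{\rm eq})+h\big(H(\mathbf Y^{(k)})-H(\mathbf Y_{\rm eq})\big),\\
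\mathbf Y^{(k+1)}-\mathbf Y_{\rm eq}&=(1-h)(\mathbf Y^{(k)}-\mathbf Y_{\rm eq})+h\big(J(\mathbf X^{(k+1)})-J(\mathbf X_{\rm eq})\big).
\end{aligned}$$

Taking norms and using $\alpha\sqrt{\beta/\alpha}=\beta\sqrt{\alpha/\beta}=\rho$ gives Eq. (8):

$$u_{j+2}\le|1-h|\,u_j+h\rho\,u_{j+1}\qquad(j\ge0).$$

**Case 1: $K\ge T$, that is, $h\le1$.** The coefficients sum to $q=1-(1-\rho)h\in(0,1)$. If $u_{2k},u_{2k+1}\le m$, then $u_{2k+2}\le qm\le m$, and therefore also $u_{2k+3}\le qm$. By induction,

$$u_{2K}\le q^KE_0\le e^{-(1-\rho)T}E_0.$$

This is the second term of Eq. (7).

**Case 2: $K<T$, that is, $h>1$.** The coefficients sum to at most $2h-1$, which exceeds one, so induction gives $u_j\le(2h-1)^jE_0$. By the binomial theorem and $2h\le e^h$, we have $(2h-1)^{2K}+1\le(2h)^{2K}\le e^{2T}$. Thus

$$u_{2K}\le(e^{2T}-1)E_0\le\frac TK(e^{2T}-1)E_0.$$

This is the first term of Eq. (7), with $L=2$ and $C=2E_0$.

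In both cases, $\|\mathbf X^{(K)}-\mathbf X^*\|_F\le u_{2K}+\|\mathbf X_{\rm eq}-\mathbf X^*\|_F$, and Eq. (B.1) finishes the proof. □

### B.2 Corollary 1

**Proof of Corollary 1.** For $h=1$, Eq. (8) reads $u_{j+2}\le\rho u_{j+1}$. Hence $u_{2K}\le\rho^{2K-1}u_1\le\rho^{2K-1}E_0$. Adding Eq. (B.1) gives the bound, and taking logarithms gives the depth. □

### B.3 Theorem 2

**Proof of Theorem 2.** Since $2h-1>1$, we can choose $\rho\in(0,1)$ with $q:=h-1+h\rho>1$.

**The instance.** Let $g(t)=t\tanh(t/2)$. Its derivative is continuous, odd and nonnegative on $[0,\infty)$, and it tends to $1$ as $t\to\infty$. Moreover, $g'(2)=1+\tanh1-\tanh^21>1$. So $|g'|$ attains its global maximum at some $t_*>0$. Put

$$\varphi(t)=\frac{\tanh(t/2)}{\tanh(t_*/2)}.$$

This has the form (3), because $\tanh(t/2)=2\sigma(t)-1$. The function $s(t)=t\varphi(t)$ satisfies $s(t_*)=t_*$ and has Lipschitz constant $L_s=s'(t_*)$. Take

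$$\mathbf A=2,\qquad \mathbf b=t_*,\qquad f_{\mathbf Q}(y)=t_*+2\rho y,\qquad f_{\mathbf Q^{-1}}(t)=-\frac\rho{L_s}(t-t_*).$$

Both modules are affine, so PReLU perceptrons with slope one realize them. We have $r=1/2$ and $\alpha=\beta=\rho$. Also $H(y)=t_*+\rho y$, $J(t_*)=0$ and $J'(t_*)=-\rho$. Hence the equilibrium is $(t_*,0)$, the AVE solution is $t_*$, and Eq. (6) holds with $\varepsilon_1=\varepsilon_2=0$.

**Growth of the error.** Start from $(t_*+\xi,-\xi)$, so that $E_0=\sqrt2\,|\xi|$. The states are smooth functions of $\xi$, and they stay at the equilibrium when $\xi=0$. Define

$$v_{2k}=(-1)^k\,\frac{\partial\mathbf X^{(k)}}{\partial\xi}\bigg|_{\xi=0},\qquad v_{2k+1}=(-1)^{k+1}\,\frac{\partial\mathbf Y^{(k)}}{\partial\xi}\bigg|_{\xi=0}.$$

Differentiating Eq. (4) gives

$$v_0=v_1=1,\qquad v_{j+2}=(h-1)v_j+h\rho\,v_{j+1}.$$

The coefficients are positive and sum to $q>1$, so induction gives $v_{2k},v_{2k+1}\ge q^k$. Fix any $K$ with $q^K>\sqrt2$. For all sufficiently small $\xi\ne0$,

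$$|\mathbf X^{(K)}-\mathbf X^*|=v_{2K}|\xi|+o(|\xi|)>\sqrt2\,|\xi|=E_0.\qquad\square$$
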